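\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Nat}[1]{\mathbb{N}_{#1}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Lc}{L_{\mathsf c}}
\newcommand{\nc}{n_{\mathsf c}}

\begin{document}

\title{A Short Proof That Distance-Optimal Local Reconstruction Codes With $r\mid k$ Achieve the MDS-PIR Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kumar, Lin, Rosnes, and Graell i Amat that a class of distance-optimal local reconstruction codes achieves the maximum distance separable (MDS) private information retrieval capacity with noncolluding nodes. The proof does not need their MDS condition on the parity-check matrix. It applies to every linear distance-optimal $(r,\delta)$ information locality code whose dimension $k$ is a multiple of $r$.
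\end{abstract}

\section{Introduction}

A private information retrieval (PIR) protocol lets a user download a file from a collection of nodes while hiding which file is wanted. The problem goes back to Chor \emph{et al.} \cite{Chor}, and was studied for coded distributed storage systems (DSSs) in \cite{Shah,Chan}. The PIR rate of a protocol is the number of file symbols obtained per downloaded symbol, and the best possible rate is the PIR capacity.

For noncolluding nodes, Sun and Jafar \cite{SunJafar} found the capacity under replication. Banawan and Ulukus \cite{Banawan} found it under maximum distance separable (MDS) coding, where it is called the MDS-PIR capacity. Some codes that are not MDS attain the same rate, among them cyclic codes and Reed--Muller codes \cite{Lin,KumarIT}.

The question is of particular interest for local reconstruction codes (LRCs) \cite{Pyramid,Azure,Gopalan,Kamath}, which give up the MDS property so that a failed node can be rebuilt from few others. The main theorem of Kumar, Lin, Rosnes, and Graell i Amat \cite[Thm.~2]{KumarITW}, also in \cite[Thm.~5]{KumarIT}, states that a class of distance-optimal LRCs achieves the MDS-PIR capacity. The task is to find a square binary matrix with prescribed row and column weights whose rows are correctable erasure patterns. Their proof, the only one we are aware of, starts from a block-circulant array and corrects its column weights through rounds of swaps. A case analysis shows that enough swaps are available, and correctability is deduced from a separate lemma \cite[Lem.~1]{KumarITW}.

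In this paper, we obtain the matrix from a single inequality: the dimension of a subcode is at most the code rate times the size of its support. For the LRCs in question, this follows from the Singleton bound. Given the inequality, the matrix can be filled in greedily. Both steps are proved in full in Section~\ref{sec:proof} by elementary linear algebra. The argument covers all linear distance-optimal $(r,\delta)$ information locality codes with $r$ dividing the dimension. It also avoids \cite[Lem.~1]{KumarITW}, which does not hold as stated (see Example~\ref{ex:pyramid}).

The inequality was identified as a necessary condition in \cite[Thm.~2]{Lin} and \cite[Thm.~3]{KumarIT}. It is known as uniform density for matroids (see \cite{Devriendt} and its references) and as semistability for codes \cite{Randriam}. That it yields the matrix is a case of the partition theorem of Horn \cite{Horn}, Rado \cite{Rado}, and Edmonds \cite{Edmonds}, and our proof of this step adapts the standard tight-set argument of matroid theory. What is new here is the proof of the inequality for these LRCs and its use in place of the construction of \cite{KumarITW}.

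\section{Definitions and Preliminaries}

We mostly keep the notation of \cite{KumarITW}. Let $\Nat{n}\triangleq\{1,\ldots,n\}$, and let $\code$ be an $[n,k]$ linear code over $\GF(q)$, $0<k<n$, with parity-check matrix $\bm H$. For $\set X\subseteq\Nat{n}$, we write $\code|_{\set X}$ for the restriction of $\code$ to the coordinates in $\set X$, and $\code(\set X)$ for the subcode of codewords that vanish outside $\set X$. Put
\[
\mu(\set X)\triangleq\dim\code(\set X).
\]
An erasure pattern is a binary vector, identified with its support $\set X$. It is \emph{correctable} if $\mu(\set X)=0$, i.e., if the columns of $\bm H$ indexed by $\set X$ are linearly independent. In that case $|\set X|\le n-k$. We use three elementary facts.
\begin{itemize}
\item[F1)] For $x\notin\set X$, the difference $\mu(\set X\cup\{x\})-\mu(\set X)$ is $1$ if some word of $\code(\set X\cup\{x\})$ is nonzero at $x$, and is $0$ otherwise.
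\item[F2)] We have $\mu(\set X\cup\set Y)\ge\mu(\set X)+\mu(\set Y)-\mu(\set X\cap\set Y)$, since $\code(\set X)$ and $\code(\set Y)$ lie in $\code(\set X\cup\set Y)$ and intersect in $\code(\set X\cap\set Y)$.
\item[F3)] (Singleton bound.) A linear code that vanishes outside a set of at most $w$ coordinates, and whose nonzero words have weight at least $d$, has dimension at most $\max(0,w-d+1)$.
\end{itemize}

\subsection{MDS-PIR Capacity-Achieving Codes}

A DSS holds $f$ files on $n$ noncolluding nodes. Every file is cut into stripes of $k$ symbols, each stripe is encoded by $\code$, and node $j$ keeps the $j$-th symbol of each codeword. The finite and asymptotic MDS-PIR capacities are \cite{Banawan}
\[
\mathsf C_f=\frac{1-k/n}{1-(k/n)^f}\quad\text{and}\quad \mathsf C_\infty=1-\frac kn.
\]
A binary matrix is called $w$-\emph{regular} if all its rows and columns have weight $w$. Like \cite{KumarITW}, we take the protocols from \cite{KumarIT}, in the following form.

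\begin{theorem}[{\cite{KumarIT}, as quoted in \cite[Thm.~1]{KumarITW}}]
\label{thm:protocols}
Let the storage code $\code$ be any $[n,k]$ linear code. Suppose that there is an $(n-k)$-regular $n\times n$ matrix $\bm E$ all of whose rows are correctable by $\code$. Then Protocol~1 of \cite{KumarIT} has PIR rate $\mathsf C_f$, and Protocol~2 of \cite{KumarIT} has PIR rate $\mathsf C_\infty$.
\end{theorem}

A code with such a matrix is thus \emph{MDS-PIR capacity-achieving}.\footnote{This also holds directly under the formal definition in \cite[Def.~9]{Lin}: the complements of the rows of $\bm E$ are $n$ information sets that cover each coordinate exactly $k$ times.}

\subsection{Local Reconstruction Codes}
\label{sec:lrc}

\begin{definition}[{\cite[Def.~2]{Kamath}}]
The code $\code$ is an \emph{$(r,\delta)$ information locality code} if it has restrictions $\code|_{\set S_j}$, called local codes, of length at most $r+\delta-1$ and minimum distance at least $\delta$, such that $\bigcup_j\set S_j$ contains an information set. It is \emph{distance-optimal} if its minimum distance meets the upper bound $n-k+1-(\lceil k/r\rceil-1)(\delta-1)$.
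\end{definition}

As in \cite[Def.~2]{KumarITW}, we assume that $r\mid k$, and we set
\[
\Lc\triangleq k/r,\qquad \nc\triangleq r+\delta-1,\qquad a\triangleq n-\Lc\nc.
\]
The upper bound then equals $a+\delta$. By \cite[Thm.~2.2]{Kamath}, the local codes of a distance-optimal code with $r\mid k$ are $[\nc,r]$ MDS codes with disjoint supports. There are at least $\Lc$ of them, as they cover an information set. Such a code therefore has the following two properties, which are all that we use.
\begin{itemize}
\item[P1)] There are disjoint sets $\set S_1,\ldots,\set S_{\Lc}\subseteq\Nat{n}$ of size $\nc$ such that each $\code|_{\set S_j}$ has minimum distance at least $\delta$.
\item[P2)] The minimum distance of $\code$ is at least $a+\delta$.
\end{itemize}
The $a$ coordinates outside $\set S_1\cup\cdots\cup\set S_{\Lc}$ are called \emph{global}.

For the class treated in \cite[Thm.~2]{KumarITW}, both properties can be checked without \cite{Kamath}. There, $\code$ consists of the words $(\bm u_1,\bm p_1,\ldots,\bm u_{\Lc},\bm p_{\Lc},\bm v)$, with blocks $\bm u_j$, $\bm p_j$, and $\bm v$ of lengths $r$, $\delta-1$, and $a$, that satisfy
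\begin{equation}
\label{eq:checks}
\bm P_j\bm u_j+\bm p_j=\bm 0\ \ (j\in\Nat{\Lc}),\quad \sum_{j}\bm M_j\bm u_j+\bm v=\bm 0.
\end{equation}
Each $(\bm P_j|\bm I_{\delta-1})$ is the parity-check matrix of an $[\nc,r]$ MDS code, which gives P1. It is further assumed that
\begin{equation}
\label{eq:mds}
\left(\begin{array}{c|c}
\begin{matrix}\bm P_1&\cdots&\bm P_{\Lc}\\ \bm M_1&\cdots&\bm M_{\Lc}\end{matrix}&\bm I_{a+\delta-1}
\end{array}\right)
\end{equation}
is the parity-check matrix of an MDS code, whose minimum distance is then $a+\delta$. A nonzero word of $\code$ gives the nonzero word $(\bm u_1,\ldots,\bm u_{\Lc},\sum_j\bm p_j,\bm v)$ of this MDS code, of no larger weight. This is the usual distance argument for Pyramid codes \cite{Pyramid,Kamath}, and it gives P2.

\section{Distance-Optimal LRCs With $r\mid k$ Achieve the MDS-PIR Capacity}
\label{sec:main}

Call a binary $n\times n$ matrix with row supports $\set E_1,\ldots,\set E_n$ \emph{admissible} if
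\begin{equation}
\label{eq:adm}
\Phi(\set X)\triangleq\sum_{i=1}^n\mu(\set E_i\cup\set X)\le k|\set X|\quad\text{for all }\set X\subseteq\Nat{n}.
\end{equation}
We build $\bm E$ as follows.
\begin{itemize}
\item[a)] \textbf{Start} from the all-zero matrix.
\item[b)] \textbf{Change zeros to ones}, one at a time and in any order, as long as this can be done while keeping the matrix admissible.
\end{itemize}

\begin{theorem}
\label{thm:main}
Let $\code$ be an $[n,k]$ linear code with $r\mid k$ that satisfies P1 and P2. Then the resulting matrix $\bm E$ is $(n-k)$-regular and its rows are correctable, so $\code$ is MDS-PIR capacity-achieving. In particular, this holds for every linear distance-optimal $(r,\delta)$ information locality code with $r\mid k$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

By Section~\ref{sec:lrc}, Theorem~\ref{thm:main} contains \cite[Thm.~2]{KumarITW}. Unlike the construction in \cite{KumarITW}, ours consults the code itself and not only its parameters. The next example shows that correctability can indeed fail where a count of the available parities suggests otherwise.

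\begin{example}
\label{ex:pyramid}
Let $\code$ be the $[8,4]$ Pyramid code over $\GF(11)$ with $r=\delta=a=2$ and
\[
\bm H=\left(\begin{array}{ccc|ccc|cc}
1&1&1&0&0&0&0&0\\
0&0&0&1&1&1&0&0\\
1&4&0&2&3&0&1&0\\
1&5&0&4&9&0&0&1
\end{array}\right).
\]
The left block of \eqref{eq:mds} has columns $(1,z,z^2)^{\mathsf T}$ for $z=1,4,2,3$. These values are distinct and nonzero, and no two sum to zero. Hence every square submatrix of the block is nonsingular, and \eqref{eq:mds} defines an MDS code.

According to \cite[Lem.~1]{KumarITW}, a code of this class corrects $\delta-1+\nu_j$ erasures in the $j$-th local code, for all $j$ at once, if $\sum_j\nu_j$ global parities are available. With $\nu_1=\nu_2=1$, the pattern $\{1,2,4,5\}$ would be correctable. However, it is the support of the codeword $(1,-1,0,-3,3,0,0,0)$.

A suitable matrix still exists, as Theorem~\ref{thm:main} guarantees. One may take four copies of each row of
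\[
\left(\begin{array}{ccc|ccc|cc}
1&0&0&1&1&0&1&0\\
0&1&1&0&0&1&0&1
\end{array}\right).
\]
In either row, one local code has a single erasure and repairs it. The other three erasures are then correctable by P2.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We prove one lemma for each step of the construction. The first says that the all-zero matrix is admissible. Its proof applies the Singleton bound to a shortened code, as is customary for codes with locality \cite{Gopalan,Kamath}. The local codes that meet $\set X$ the most are handled by P2, and the others by P1.

\begin{lemma}
\label{lem:density}
If $r\mid k$ and $\code$ satisfies P1 and P2, then
\begin{equation}
\label{eq:density}
\mu(\set X)\le\frac kn|\set X|\quad\text{for all }\set X\subseteq\Nat{n}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\set X$ contain $h\le a$ global coordinates and $w_j$ coordinates of $\set S_j$. Put $e_j=\max(0,w_j-\delta+1)$, and number the local codes so that $e_1\ge\cdots\ge e_{\Lc}$. Since $w_j\le\nc$, we have $e_j\le rw_j/\nc\le r$, and so
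\begin{equation}
\label{eq:excess}
e\triangleq\sum_{j=1}^{\Lc}e_j\le\frac{r}{\nc}(|\set X|-h)\le k.
\end{equation}
Define
\[
\lambda=\frac{a-h}{n-h},\qquad t=\lceil\lambda\Lc\rceil,\qquad e'=\sum_{j=1}^{t}e_j,
\]
where $0\le\lambda<1$ and hence $0\le t\le\Lc$.

Consider the linear map that restricts the words of $\code(\set X)$ to $\bigcup_{j>t}\set S_j$. By P1 and F3, $\code(\set X)|_{\set S_j}$ has dimension at most $e_j$, so the image has dimension at most $e-e'$. The kernel is a subcode of $\code$ that vanishes outside a set of $h+\sum_{j\le t}w_j\le h+e'+t(\delta-1)$ coordinates. By P2 and F3, its dimension is at most $\max(0,e'-g)$, where
\[
g\triangleq a-h-(t-1)(\delta-1).
\]
Adding the two bounds gives $\mu(\set X)\le e-\min(e',g)$.

Both $e'$ and $g$ are at least $\lambda e$. Indeed, $e'\ge te/\Lc\ge\lambda e$ by the ordering. Also, $a-h=\lambda(n-h)\ge\lambda\Lc\nc$ and $t-1<\lambda\Lc$, so
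\[
g\ge\lambda\Lc\nc-\lambda\Lc(\delta-1)=\lambda k\ge\lambda e.
\]
Using $1-\lambda=\Lc\nc/(n-h)$, then \eqref{eq:excess}, and finally $|\set X|\le n$, we conclude that
\[
\mu(\set X)\le(1-\lambda)e\le k\,\frac{|\set X|-h}{n-h}\le k\,\frac{|\set X|}{n},
\]
as claimed.
\end{IEEEproof}

The second lemma describes the matrix at which Step b) stops. It does not involve locality.

\begin{lemma}
\label{lem:greedy}
Let $\code$ be any $[n,k]$ linear code. Let $\bm E$ be an admissible matrix in which no zero can be changed to a one without violating \eqref{eq:adm}. Then $\bm E$ is $(n-k)$-regular and its rows are correctable.
\end{lemma}
\begin{IEEEproof}
Taking $\set X=\emptyset$ in \eqref{eq:adm} shows that every row is correctable, and so has weight at most $n-k$. It remains to show that every column has at most $k$ zeros. Counting the ones by rows and by columns then forces all weights to equal $n-k$.

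Call $\set X$ \emph{tight} if $\Phi(\set X)=k|\set X|$. The empty set is tight. So is the union of two tight sets $\set X$ and $\set Y$, because F2 and \eqref{eq:adm} give
\[
\Phi(\set X\cup\set Y)\ge\Phi(\set X)+\Phi(\set Y)-\Phi(\set X\cap\set Y)\ge k|\set X\cup\set Y|.
\]

Fix a column $x$ and let $\set Z=\{i:x\notin\set E_i\}$. For each $i\in\set Z$, adding $x$ to $\set E_i$ violates \eqref{eq:adm} at some set $\set X_i$. The $i$-th term of $\Phi(\set X_i)$ must then increase, so $x\notin\set X_i$. By F1 it increases by exactly one, so $\set X_i$ is tight, and some word $\bm c_i\in\code(\set E_i\cup\set X_i\cup\{x\})$ is nonzero at $x$.

The set $\set Y=\bigcup_{i\in\set Z}\set X_i$ is tight and does not contain $x$. For each $i\in\set Z$, the word $\bm c_i$ and F1 show that adding $x$ to $\set Y$ increases $\mu(\set E_i\cup\set Y)$ by one. The other terms of $\Phi(\set Y)$ do not change. Thus
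\[
k|\set Y|+|\set Z|=\Phi(\set Y\cup\{x\})\le k|\set Y|+k,
\]
and $|\set Z|\le k$.
\end{IEEEproof}

By Lemma~\ref{lem:density}, Step a) gives an admissible matrix. Step b) stops after at most $n^2$ changes, at a matrix to which Lemma~\ref{lem:greedy} applies. This matrix meets the hypothesis of Theorem~\ref{thm:protocols}, and Theorem~\ref{thm:main} is proved.

\section{Conclusion}

We showed that linear distance-optimal $(r,\delta)$ information locality codes with $r\mid k$ achieve the MDS-PIR capacity with noncolluding nodes, using only the minimum distances of the code and of its disjoint local codes.

Inequality \eqref{eq:density} says that the generalized Hamming weights of $\code$ satisfy $d_s\ge ns/k$ for all $s\in\Nat{k}$, where $d_s$ is the smallest support size of an $s$-dimensional subcode. Since Lemma~\ref{lem:greedy} holds for every linear code, this condition is sufficient for a code to be MDS-PIR capacity-achieving, as conjectured in \cite[Conj.~1]{Lin}. The same conclusion follows by applying the partition theorem of \cite{Horn,Rado,Edmonds} to $n-k$ copies of each column of $\bm H$.

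\end{document}
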